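# A short proof of the limit law for the testing-dimension of random function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random binary functions on $[n]=\{1,\ldots,n\}$ are needed to shatter every set of size $d$? Ycart and Ratsaby located the threshold at $\alpha_d\log n$, where $\alpha_d=-d/\log(1-2^{-d})$, and found the limiting probability in the critical window by the Stein–Chen method. We give a self-contained proof from the union bound and a one-step recursion. The main observation is that if one pattern of values is missing from the class, then an overlapping pattern obtained by changing $j$ of its constraints is also missing with probability at most $t^j$, where $t=o(1/n)$. The binomial theorem then disposes of all overlaps at once. As a corollary, we obtain the threshold in the binomial model.

**Keywords:** Testing-dimension, random binary functions, covering arrays, rare events

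## 1 Introduction

Fix an integer $d\geqslant1$ and let $n\geqslant d$. By a *class* we mean a set $F$ of functions from $[n]$ to $\{0,1\}$. It *shatters* $\mathbf x\subset[n]$ if every function from $\mathbf x$ to $\{0,1\}$ extends to a member of $F$. The *VC-dimension*, the *initial-dimension* and the *testing-dimension* of $F$ are the largest $r\leqslant n$ such that $F$ shatters, respectively, some set of size $r$, the set $[r]$, and every set of size $r$.

Classes with testing-dimension at least $d$ are also known as binary covering arrays of strength $d$. The existence of such classes with $O(\log n)$ members goes back to Kleitman and Spencer (1973). The main result of Ycart and Ratsaby (2008), their Proposition 3, describes a typical class. Put

$$\alpha_d=-\frac{d}{\log(1-2^{-d})}.$$

If $k_n-\alpha_d\log n\to c$, then the probability that a uniformly chosen class of $k_n$ functions shatters all sets of size $d$ tends to

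$$\exp\Big(-\frac{2^d}{d!}(1-2^{-d})^c\Big).\tag{1}$$

Poisson approximation for this problem was considered earlier by Godbole et al. (1996), and Gravier and Ycart (2006) computed the limiting probability for general alphabets and prescribed sets of patterns. Godbole et al. (2013) located the threshold within $O(\log\log n)$, using Talagrand's inequality and several pages of correlation estimates.

The shortest earlier proof of (1) known to us is that of Ycart and Ratsaby. It estimates the probability that one set is unshattered by inclusion–exclusion, treats $d=1$ separately, and invokes a Stein–Chen theorem from Janson (1994). It then computes an exponent for each possible size of the intersection of two sets, and shows by strict convexity that these exponents are negative.

Let us outline our argument, which needs none of those steps. We work with missing patterns, whose probability is exactly $(1-2^{-d})^k$ for $k$ independent functions. Overlaps are controlled by one linear estimate: if two overlapping patterns differ in $j$ constraints, then a proportion at least $j/d$ of the functions satisfying one violate the other. This comes from $2^j\geqslant j+1$. Because the estimate is linear, each changed constraint contributes the same factor $t=o(1/n)$, while it can be chosen in at most $2n$ ways. Missing patterns are therefore isolated, and inspecting the patterns one at a time gives (1).

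Several ingredients are borrowed. The passage to independent functions is that of Ycart and Ratsaby. Counting patterns is customary for covering arrays (see Sarkar and Colbourn (2016)), and the conditional probability that we bound also appears in the proof of Lemma 2.5 of Godbole et al. (2013). Inspecting events one at a time is a known device, used by Boppana and Spencer (1989) and Dubickas (2008). The inequality that it yields here also follows from Theorem 2.1 of Isaev et al. (2021); we prove it directly in a few lines. Our contribution is the linear estimate and the short complete proof that results. No result from these papers is assumed.

Section 2 introduces the events and the models. For completeness, Section 3 recalls the two other limit laws of Ycart and Ratsaby, which already have short proofs. Section 4, which does not depend on Section 3, proves (1) and draws its consequences.

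## 2 Events and probability models

Throughout, $d$ is fixed, $n$ tends to infinity, and logarithms are natural.

### 2.1 Patterns and shattering events

We write $E_d$, $S_d$ and $A_d$ for the events that the VC-dimension, the initial-dimension and the testing-dimension, respectively, are at least $d$.

A *constraint* is one of the $2n$ equations $f(x)=a$, with $x\in[n]$ and $a\in\{0,1\}$. A *pattern* is a set of $d$ constraints on $d$ distinct points, which form its *support*. The number of patterns is

$$m=2^d\binom nd .$$

A function *satisfies* a pattern if it obeys all $d$ constraints, and *violates* it otherwise. Two distinct patterns are *neighbors* if their supports intersect. A pattern is *missing* from a class if no member satisfies it. Thus $A_d$ is the event that no pattern is missing. For a pattern $C$, define

$$B_C:=\{C\text{ is missing}\},\qquad N_C:=\{\text{some neighbor of }C\text{ is missing}\}.$$

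### 2.2 Random classes

**Definition 1** *In the* uniform model $P^*_{n,k}$, *all classes of cardinality $k$ are equally likely. In the* binomial model $P_{n,p}$, *each function is included independently with probability $p$. In the* independent model $Q_{n,k}$, *the class is $\{f_1,\ldots,f_k\}$, where the $nk$ values $f_r(x)$ are independent fair bits.*

The cardinality $K$ of a binomial class is binomial with parameters $2^n$ and $p$, and given $K=k$ the class has law $P^*_{n,k}$. In these two models, the probabilities of $E_d$, $S_d$ and $A_d$ are nondecreasing in $k$ and in $p$. To see this, give the functions independent uniform labels in $[0,1]$, and keep either those with the $k$ smallest labels or those with labels at most $p$.

**Lemma 1** *For $1\leqslant k\leqslant 2^n$ and any set $B$ of classes, $|P^*_{n,k}(B)-Q_{n,k}(B)|\leqslant k^22^{-n}$.*

**Proof:** The functions $f_1,\ldots,f_k$ are distinct except with probability $\delta\leqslant\binom k22^{-n}$. Conditioning on their being distinct gives the uniform model, and changes the probability of any event by at most $\delta$. □

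## 3 Asymptotics for the VC-dimension and the initial-dimension

The statements of this section, and in substance their proofs, are due to Ycart and Ratsaby (2008).

**Proposition 1** *For fixed $k\geqslant2^d$, $P^*_{n,k}(E_d)\to1$. If $2^np_n\to c>0$, then $P_{n,p_n}(E_d)\to\sum_{k\geqslant2^d}e^{-c}c^k/k!$.*

**Proof:** Take $\lfloor n/d\rfloor$ disjoint sets of size $d$. Under $Q_{n,k}$ they are shattered independently, with a positive probability that does not depend on $n$. With Lemma 1, this gives the first claim. Since $E_d$ requires at least $2^d$ functions, monotonicity gives

$$P^*_{n,2^d}(E_d)\,P_{n,p_n}(K\geqslant2^d)\leqslant P_{n,p_n}(E_d)\leqslant P_{n,p_n}(K\geqslant2^d).$$

The second claim follows because $K$ is asymptotically Poisson with mean $c$. □

**Proposition 2** *If $2^np_n\to c>0$, then $P_{n,p_n}(S_d)\to(1-e^{-c2^{-d}})^{2^d}$.*

**Proof:** The $2^d$ patterns with support $[d]$ are satisfied by disjoint sets of $2^{n-d}$ functions. Hence they are missing independently, each with probability $(1-p_n)^{2^{n-d}}\to e^{-c2^{-d}}$. □

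## 4 Asymptotics for the testing-dimension

Let $k=k_n$ be positive integers, put $c_n=k_n-\alpha_d\log n$, and write $Q$ for $Q_{n,k}$. By the definition of $\alpha_d$, each pattern $C$ is missing with probability

$$\rho:=Q(B_C)=(1-2^{-d})^k=n^{-d}(1-2^{-d})^{c_n}.\tag{2}$$

We first show that the neighbors of a pattern are unlikely to be missing, even when the pattern itself is.

**Lemma 2** *If $(c_n)$ is bounded, there is a sequence $\varepsilon_n\to0$ such that, for every pattern $C$,*

$$Q(N_C)\leqslant\varepsilon_n\quad\text{and}\quad Q(N_C\mid B_C)\leqslant\varepsilon_n .$$

**Proof:** A pattern has $O(n^{d-1})$ neighbors, so $Q(N_C)=O(1/n)$ by (2).

Let $D$ be a neighbor of $C$, and let $j=|C\setminus D|\in\{1,\ldots,d\}$. We claim that, among the $2^{n-d}$ functions satisfying $D$, a proportion at least $j/d$ violate $C$. If $C$ and $D$ prescribe opposite values at some point, all of them do. Otherwise $C$ and $D$ share a constraint, so $j+1\leqslant d$, and the $j$ constraints of $C\setminus D$ concern points outside the support of $D$. The proportion is then

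$$1-2^{-j}\geqslant\frac{j}{j+1}\geqslant\frac jd .$$

Given $B_C$, the functions $f_1,\ldots,f_k$ are independent and uniform among the $(2^d-1)2^{n-d}$ functions violating $C$. With $\beta=d(2^d-1)$ and $t=e^{-k/\beta}$, the claim gives

$$Q(B_D\mid B_C)\leqslant(1-j/\beta)^k\leqslant t^j .$$

The pattern $D$ is obtained from $C$ by choosing $j$ constraints and replacing each by one of at most $2n$ others. Hence

$$Q(N_C\mid B_C)\leqslant\sum_{j=1}^d\binom dj(2nt)^j=(1+2nt)^d-1 .$$

Finally, $\log(1+u)<u$ at $u=1/(2^d-1)$ reads $d/\alpha_d<d/\beta$. Thus $\alpha_d>\beta$, and $nt=O(n^{1-\alpha_d/\beta})\to0$. □

We can now state the limit law.

**Proposition 3** *Let $d\geqslant1$, and let $k_n$ be positive integers such that $c_n=k_n-\alpha_d\log n$ is bounded. Then*

$$P^*_{n,k_n}(A_d)=e^{-\lambda_n}+o(1),\qquad\text{where}\quad\lambda_n=\frac{2^d}{d!}(1-2^{-d})^{c_n}.$$

*In particular, $P^*_{n,k_n}(A_d)$ tends to (1) along any sequence of values of $n$ on which $c_n\to c$.*

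**Remark 1** *The hypothesis $c_n\to c$ of the original statement has to be read along a subsequence. If it held along all integers, the integer $k_{n+1}-k_n$ would tend to $0$, so $k_n$ would be eventually constant and $c_n$ would tend to $-\infty$. This is why we assume only boundedness.*

**Proof of Proposition 3:** List the $m$ patterns in any order. Let $G_i$ be the event that none of the first $i$ is missing, so that $Q(G_0)=1$ and $G_m=A_d$.

Let $C$ be the $i$-th pattern, and let $H$ be the event that no earlier pattern with support disjoint from that of $C$ is missing. The events $H$ and $B_C$ depend on disjoint sets of bits, so $Q(H\mid B_C)=Q(H)$. Moreover,

$$H\setminus N_C\subset G_{i-1}\subset H .$$

By Lemma 2, both $Q(G_{i-1})$ and $Q(G_{i-1}\mid B_C)$ therefore lie in $[Q(H)-\varepsilon_n,\,Q(H)]$. Since $Q(G_i)=Q(G_{i-1})-\rho\,Q(G_{i-1}\mid B_C)$, we get

$$|Q(G_i)-(1-\rho)Q(G_{i-1})|\leqslant\rho\,\varepsilon_n .$$

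Iterating over $i=1,\ldots,m$ gives

$$|Q(A_d)-(1-\rho)^m|\leqslant m\rho\,\varepsilon_n .$$

By (2), $\rho\to0$ and $m\rho=\lambda_n+o(1)$, which is bounded. Hence $Q(A_d)=e^{-\lambda_n}+o(1)$. As $k=O(\log n)$, Lemma 1 gives the same for $P^*_{n,k}(A_d)$. □

**Remark 2** *The Stein–Chen proof also shows that the number of unshattered sets of size $d$ is asymptotically Poisson, and so does the proof above. Let $X_i$ count the missing patterns among the first $i$, and let $Y$ count the missing patterns among those in the definition of $H$. For $0<s<1$, replace the indicators of $G_i$ and $H$ by $s^{X_i}$ and $s^Y$. Then $s^Y-\mathbb I_{N_C}\leqslant s^{X_{i-1}}\leqslant s^Y$, and*

$$\mathbb E(s^{X_i})=\mathbb E(s^{X_{i-1}})-(1-s)\rho\,\mathbb E(s^{X_{i-1}}\mid B_C).$$

*The same iteration gives $\mathbb E(s^{X_m})=e^{-(1-s)\lambda_n}+o(1)$. Finally, $X_m$ equals the number of unshattered sets of size $d$ unless two neighbors are both missing, which has probability at most $m\rho\,\varepsilon_n\to0$.*

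Outside the critical window, monotonicity gives the zero-one law of Ycart and Ratsaby.

**Corollary 1** *Let $1\leqslant k_n\leqslant 2^n$. Then $P^*_{n,k_n}(A_d)$ tends to $1$ if $c_n\to+\infty$, and to $0$ if $c_n\to-\infty$.*

**Proof:** Fix a positive integer $L$. For large $n$, we have $k_n\geqslant\lceil\alpha_d\log n\rceil+L$ in the first case and $k_n\leqslant\lfloor\alpha_d\log n\rfloor-L$ in the second. Apply Proposition 3 to these comparison sequences, and let $L\to\infty$. □

Since $\alpha_d$ increases strictly with $d$, their concentration result follows as well. Suppose that $k_n/\log n\to\alpha$. With probability tending to $1$, the testing-dimension equals $d$ if $\alpha_d<\alpha<\alpha_{d+1}$, and belongs to $\{d-1,d\}$ if $\alpha=\alpha_d$.

For the binomial model, Ycart and Ratsaby proved that $P_{n,p_n}(A_d)\to1$ when $2^np_n=c\log n$ with $c>d2^d$. They conjectured that the limit is $0$ when $2^np_n=o(\log n)$. A routine conditioning on the cardinality confirms this, and shows that the critical constant is again $\alpha_d$, which is smaller than $d2^d$.

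**Corollary 2** *Let $\Phi$ be the standard normal distribution function, and put $a_n=\alpha_d\log n$. If $(2^np_n-a_n)/\sqrt{a_n}\to z\in[-\infty,+\infty]$, then $P_{n,p_n}(A_d)\to\Phi(z)$.*

**Proof:** By monotonicity in $p$, it suffices to treat finite $z$. By the central limit theorem, $(K-a_n)/\sqrt{a_n}$ is then asymptotically normal with mean $z$ and variance $1$. Put $k_\pm=\lfloor a_n\pm a_n^{1/4}\rfloor$. Conditioning on $K$ and using monotonicity in $k$, we obtain

$$P_{n,p_n}(K\geqslant k_+)\,P^*_{n,k_+}(A_d)\leqslant P_{n,p_n}(A_d)\leqslant P_{n,p_n}(K>k_-)+P^*_{n,k_-}(A_d).$$

By Corollary 1, both bounds tend to $\Phi(z)$. □

## References

R. Boppana and J. Spencer. A useful elementary correlation inequality. *J. Combinatorial Theory (A)*, 50:305–307, 1989.

A. Dubickas. An estimate for the probability of dependent events. *Statist. Probab. Lett.*, 78:2839–2843, 2008.

A. Godbole, D. Skipper, and R. Sunley. $t$-Covering arrays: upper bounds and Poisson approximations. *Combin. Probab. Comput.*, 5:105–117, 1996.

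A. Godbole, S. Pinella, and Y. Zhuang. Shattering thresholds for random systems of sets, words, and permutations. arXiv:1301.6371, 2013.

S. Gravier and B. Ycart. $S$-constrained random matrices. *Discrete Math. Theor. Comput. Sci. Proceedings*, AG, 2006.

M. Isaev, I. Rodionov, R.-R. Zhang, and M. Zhukovskii. Extremal independence in discrete random systems. arXiv:2105.04917, 2021.

S. Janson. Coupling and Poisson approximation. *Acta Appl. Math.*, 34:7–15, 1994.

D. Kleitman and J. Spencer. Families of $k$-independent sets. *Discrete Math.*, 6:255–262, 1973.

K. Sarkar and C. Colbourn. Upper bounds on the size of covering arrays. arXiv:1603.07809, 2016.

B. Ycart and J. Ratsaby. VC-dimensions of random function classes. *Discrete Math. Theor. Comput. Sci.*, 10(1):113–128, 2008.
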